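# Optimal mixed-state escape exponents for stabilizer sampling in every prime dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An escape sampler measures copies of an $n$-qudit state of stabilizer fidelity $F$. It tries to return a Weyl label of a best stabilizer approximation that avoids an arbitrary proper subspace. In odd prime dimension $p$, Schubr's agnostic learner uses a sampler with success probability $\Omega(F^4)$ or $\Omega(F^6)$, according to $p \bmod 4$.

We show that the optimal exponent is decided by $p \bmod 3$: it is $4$ if $p\equiv2\pmod 3$ and $3$ otherwise. A stabilizer measurement on that many copies attains it on every mixed input, with a constant tending to one as $p$ grows. Conversely, for fixed $p$ and $\varepsilon>0$ and in the limit $n\to\infty$, no collective measurement on up to $F^{-1+\varepsilon}$ copies improves the worst-case success probability by more than a constant factor. In particular, Bell difference sampling on qubits is optimal in this sense.

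In the same regime we find the exponent for adaptive measurements with Schubr's block sizes. It depends on $p \bmod 12$. Finally, one measurement returns $j$ independent escaping labels of any mixed state with probability at least $F^{2j+7}/64$, and in the same regime this exponent cannot be below $2j$.

**Keywords.** Stabilizer states; Bell sampling; mixed states; measurement lower bounds.

**Mathematics Subject Classification (2020).** 81P45, 68Q12, 11E04.

## 1 Introduction and results

The main conclusion is that a new stabilizer label of a mixed state can be sampled with probability of order $F^3$ or $F^4$, depending on the local dimension modulo three. Three or four copies attain this order. On many qudits, no number of copies up to $F^{-1+\varepsilon}$ exceeds it in the worst case. This sampling step drives the learner of Schubr [1], where the exponent and copy count are four or six and their minimality is left open.

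Let $p$ be any prime and put $D=p^n$ and $V=\mathbb F_p^{2n}$. For a density operator $\rho$ on $(\mathbb C^p)^{\otimes n}$ let

$$F=\max_s\langle s|\rho|s\rangle,$$

where $s$ ranges over pure stabilizer states. A Lagrangian $S<V$ is *maximizing* if it is the label space of a state attaining $F$.

A *$j$-label sampler* on $k$ copies is a POVM with outcomes $(Y_1,\dots,Y_j)\in V^j$. Let $S$ be maximizing and let $T<S$ have codimension at least $j$. The outcome *escapes* if its labels lie in $S$ and are linearly independent modulo $T$. For one label this means $Y\in S\setminus T$. For $0<\tau<1$ define

$$\mathcal E_j(\tau,k)=\limsup_{n\to\infty}\ \sup_{\text{samplers}}\ \inf_{\rho:\,F\ge\tau}\ \min_{S,T}\ \Pr[\text{escape}].$$

Two integers describe the answers:

$$r_p^*=\begin{cases}4,&p\equiv2\pmod3,\\3,&\text{otherwise,}\end{cases}\qquad b_p=\begin{cases}3,&p\equiv3\pmod4,\\2,&\text{otherwise.}\end{cases}$$

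**Theorem 1.1 (Optimal escape exponent).** *Let $p$ be prime and $r=r_p^*$.*

*(a) There is a stabilizer measurement on $r$ copies such that, for every $n$, every $\rho$, every maximizing $S$ and every proper $T<S$,*

$$\Pr[Y\in S\setminus T]\ge\gamma_pF^r,\qquad \gamma_p=\max\Big\{\frac{p-1}{4p},\ 1-Kp^{-1/4}\Big\},\tag{1}$$

*where $K$ is an absolute constant.*

*(b) For each $0<\varepsilon<1$ there is $C=C(p,\varepsilon)$ such that*

$$\mathcal E_1(\tau,k)\le C\tau^r\qquad\text{whenever } k\le\tau^{-1+\varepsilon}.\tag{2}$$

*For all $0<\tau<1$ we also have $\mathcal E_1(\tau,r)\le(1-1/p)\tau^r$, and $\mathcal E_1(\tau,k)=0$ if $k<r$. These upper bounds hold even for pure inputs.*

Thus $r_p^*$ is the minimal copy count. At that copy count, the constant in (1) is asymptotically optimal as $p\to\infty$.

The sampler of [1] measures only $b_p$ copies at a time. A *$b$-block sampler* applies arbitrary POVMs to successive groups of at most $b$ copies and keeps only classical information between groups. Both the groups and the POVMs may depend on earlier outcomes. Theorem 1.1 settles the case $b\ge r_p^*$.

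**Theorem 1.2 (Bounded blocks).** *Suppose $b_p\le b<r_p^*$. With samplers restricted to $b$-block samplers, both parts of Theorem 1.1 hold with $r=2b_p$.*

When several labels are drawn together, the cost per label falls to $F^2$ for every prime.

**Theorem 1.3 (Joint escape).** *Let $p$ be prime and $j\ge1$.*

*(a) For every $n\ge j$, a randomly chosen stabilizer measurement on at most $2j+7$ copies satisfies*

$$\Pr[\text{escape}]\ge F^{2j+7}/64$$

*for every $\rho$, every maximizing $S$ and every $T<S$ of codimension at least $j$.*

*(b) For each $0<\varepsilon<1$ there is $C=C(p,j,\varepsilon)$ such that $\mathcal E_j(\tau,k)\le C\tau^{2j}$ whenever $k\le\tau^{-1+\varepsilon}$.*

**Prior work and improvement.** Bell sampling and its difference version come from Montanaro [2] and Gross, Nezami and Walter [3]. Grewal, Iyer, Kretschmer and Liang [4] proved escape of order $F^4$ for pure qubit states. Chen, Gong, Ye and Zhang [5] extended this to mixed states and built stabilizer bootstrapping on it.

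For qudits, Allcock, Doriguello, Ivanyos and Santha [6] introduced weighted measurements that return several labels of an exact stabilizer state. Hinsche, Eisert and Carrasco [7] measure $p$-th tensor powers of Weyl operators; for $p=3$ this is the measurement in Theorem 1.1. Qi, Xu, Feng and Li [8] treated agnostic learning of pure qudit inputs. The closest result is [1, Theorem 1.2], which gives $(p-1)F^{2b_p}/(4p)$ for mixed inputs and odd $p$.

The related lower bounds that we know concern other tasks. Five copies cannot test qubit stabilizer states [9]. Identifying an exact qubit stabilizer state with small constant error takes $n+O(1)$ copies [10], and partial identification under fixed commuting constraints is studied in [11]. We know of no earlier converse for the dependence of escape on $F$.

**Measurement model.** The constructions use Clifford operations and Weyl measurements, as in [1]. The converses put no limit on computation. A sampler may depend on $n$ and $\tau$, but it is not told $T$.

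Table 1: Exponents of $F$ in one-label escape. Optimality is meant in the sense of (2).

| Local dimension | $b_p$ | Earlier exponent | Optimal with blocks of size $b_p$ | Optimal without a block limit |
|---|---|---|---|---|
| $p=2$ | 2 | 4 [4, 5] | 4 | 4 |
| $p\equiv1\pmod{12}$ | 2 | 4 [1] | 4 | 3 |
| $p\equiv5\pmod{12}$ | 2 | 4 [1] | 4 | 4 |
| $p=3$ or $p\equiv7\pmod{12}$ | 3 | 6 [1] | 3 | 3 |
| $p\equiv11\pmod{12}$ | 3 | 6 [1] | 6 | 4 |

Section 2 sets up the measurements. Sections 3 and 4 prove parts (a) of the theorems, and Sections 5 and 6 prove parts (b).

## 2 Weyl conventions, null codes and quadratic phases

Put $\omega=e^{2\pi i/p}$, and let $X,Z$ be the shift and clock operators. For $u=(a,h)$ take $W_u=\omega^{-a\cdot h/2}Z^aX^h$ if $p$ is odd, and $W_u=Z^aX^h$ if $p=2$. The symplectic form is $[u,u']=a\cdot h'-h\cdot a'$.

For $c\in\mathbb F_p^k$ set $\ell(c)=\sum_ic_i$ and $Q(c)=-\sum_{i<i'}c_ic_{i'}$. Then

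$$c\cdot c'=Q(c+c')-Q(c)-Q(c')+\ell(c)\ell(c').\tag{3}$$

Call $c$ *isotropic* if $c\cdot c=0$, and *null* if $\ell(c)=Q(c)=0$. For odd $p$, null means $\sum c_i=\sum c_i^2=0$. For $p=2$, it means that the weight is divisible by four.

A *null code* is a subspace of null vectors; these are the defect subspaces of [3]. By (3) a null code is self-orthogonal. Hence a null code of dimension $j$ has support of size at least $2j$.

**Lemma 2.1 (Shortest vectors).** *The least weight of a nonzero isotropic vector is $b_p$. The least weight of a nonzero null vector is $r_p^*$. If $b<r_p^*$, a nonzero null vector that splits into isotropic blocks of size at most $b$ has weight at least $2b_p$.*

*Proof.* The first two claims are clear for $p=2$, so let $p$ be odd. An isotropic vector of weight two exists exactly when $-1$ is a square. A nonzero isotropic $w\in\mathbb F_p^3$ always exists, because $-1$ is a sum of two squares.

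No null vector has weight one or two. A zero-sum vector of weight three is a multiple of $(1,\zeta,-1-\zeta)$, which is null exactly when $1+\zeta+\zeta^2=0$. This equation is solvable exactly when $p\not\equiv2\pmod3$. For every odd $p$ the vector

$$(w_1+w_2+w_3,\ w_1-w_2-w_3,\ -w_1+w_2-w_3,\ -w_1-w_2+w_3)$$

is nonzero and null.

In the last claim at least two blocks are nonzero, and each has weight at least $b_p$. □

For isotropic $c$, the operators

$$R_c(u)=\bigotimes_iW_{c_iu}=\bigotimes_iZ^{c_ia}X^{c_ih}$$

form a representation of $V$. Measuring them yields a label $Y_c$, defined by the eigenvalues $\omega^{[u,Y_c]}$. We use three properties.

- The measurements for $c$ and $c'$ commute if $c\cdot c'=0$.
- If $c$ splits into isotropic blocks, $Y_c$ can be obtained by measuring the blocks separately and adding the outcomes. The sampler of [1] is the case $c=(w,-w)$, with $w$ a shortest isotropic vector.
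- If $c$ is null, the measurement is Clifford covariant. A Clifford unitary permutes the $W_u$ up to $p$-th roots of unity, or fourth roots when $p=2$, and these phases cancel in $R_c(u)$.

A *quadratic phase* is a function $f:\mathbb F_p^n\to U(1)$ with

$$f(x+x')=f(x)f(x')\omega^{x^{\mathsf T}Ax'}$$

for a symmetric matrix $A$. For each $A$, the solutions are the products of a character with $\omega^{x^{\mathsf T}Ax/2}$, or with $i^{x^{\mathsf T}Ax}$ (using integer lifts) when $p=2$. The state $s_f=D^{-1/2}\sum_xf(x)|x\rangle$ is a stabilizer state with Lagrangian $S_f=\{(Ah,h):h\in\mathbb F_p^n\}$. The normalized restriction of $f$ to any subspace is also a stabilizer state.

Below, $f$ is a uniformly random quadratic phase. We regard a tuple $\mathbf x=(x_1,\dots,x_k)$ as a $k\times n$ matrix and write $f(\mathbf x)=\prod_if(x_i)$.

**Lemma 2.2 (Phase averages).**

*(a) $\mathbb E_ff(\mathbf x)$ equals $1$ if the column space of $\mathbf x$ is null, and $0$ otherwise.*

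*(b) Let $U$ be a $j$-dimensional subspace of some $S_f$. Let $U_2$ be its projection to the second coordinate and put $H=U_2^\perp$. Write $\mathbf x\sim\mathbf x'$ if $\sum x_i=\sum x_i'$ and $Q(\mathbf x\xi)=Q(\mathbf x'\xi)$ for all $\xi\in H$. Then*

$$\Big|\mathbb E_f\,\mathbf 1[U\subset S_f]\,f(\mathbf x)\overline{f(\mathbf x')}\Big|=p^{\binom j2}D^{-j}\,\mathbf 1[\mathbf x\sim\mathbf x'].\tag{4}$$

*Proof.* Expand $Q(\mathbf x\xi)=\sum_{l\le l'}M_{ll'}\xi_l\xi_{l'}$. The defining identity of $f$ gives

$$f(\mathbf x)=f\Big(\sum_ix_i\Big)\,\omega^{\sum_{l\le l'}A_{ll'}M_{ll'}}.$$

Averaging first over the character and then over $A$ proves (a).

For (b), choose coordinates in which $U_2$ is spanned by the first $j$ unit vectors. The event $U\subset S_f$ fixes the first $j$ columns of $A$, which contain $jn-\binom j2$ free entries. The character average forces equal sums. The average over the remaining block of $A$ forces the two quadratic forms to agree on $H$. □

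By (4), the relation $\sim$ is unchanged if either tuple is reordered or if common points are deleted from both.

## 3 A rank-one reduction and one-label escape

For the constructions we may enlarge $T$ to codimension exactly $j$. By covariance we may then assume that the maximizer is $|0\rangle$ and that

$$S=\{(a,0)\},\qquad T=\{(a,0):a_1=\dots=a_j=0\}.$$

**Lemma 3.1 (Rank-one minorant).** *The vector $\psi=\rho|0\rangle/F$ satisfies $\psi(0)=1$ and $\rho\succeq F|\psi\rangle\langle\psi|$. Moreover, $|\langle s|\psi\rangle|\le1$ for every stabilizer state $s$.*

*Proof.* The first claim is the definition of $F$. The others follow from the Cauchy–Schwarz inequality $|\langle v|\rho|0\rangle|^2\le F\langle v|\rho|v\rangle$, valid for every $v$. □

If $\Pi$ projects onto the escaping outcomes of a $k$-copy measurement, it follows that

$$\Pr[\text{escape}]\ge F^k\,\|\Pi\psi^{\otimes k}\|^2.\tag{5}$$

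**Proposition 3.2 (Escape for a null vector).** *Let $c\in\mathbb F_p^k$ be null, with no zero entries and $3\le k\le6$. Then $\Pr[Y_c\in S\setminus T]\ge\gamma_pF^k$.*

*Proof.* Here $\Pi=\Pi_S\big(I-\mathbb E_{t\in\mathbb F_p}R_c(0,te_1)\big)$, where $\Pi_S$ projects onto the basis vectors with $\sum c_ix_i=0$. For $z\in c^\perp$ put

$$\phi(t)=\psi(te_1),\qquad G(z)=\prod_i\phi(z_i),\qquad m(z)=\mathbb E_tG(z+tc).$$

The span of the vectors $|z_1e_1,\dots,z_ke_1\rangle$ with $z\in c^\perp$ is invariant under $\Pi$. Therefore

$$\|\Pi\psi^{\otimes k}\|^2\ge g:=\sum_{z\in c^\perp}|G(z)-m(z)|^2.$$

Let $\mu=|m(0)|$. We have $|\phi|\le1$ and $G(0)=1$. The $p$ deviations on the line $\mathbb F_pc$ sum to zero, so

$$g\ge\frac p{p-1}(1-\mu)^2.\tag{6}$$

*The bound for every prime.* The one-qudit stabilizer states $v$ form $p+1$ mutually unbiased bases [12]. As in [1, Lemma 3.1], we use the identities

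$$\sum_v|\langle v|\phi\rangle|^2=(p+1)\|\phi\|^2,\qquad\sum_v|\langle v|\phi\rangle|^4=2\|\phi\|^4.$$

Every overlap is at most one, so $\|\phi\|^2\le(p+1)/2$. Hence

$$\mu\le\mathbb E_t|\phi(tc_1)\phi(tc_2)|\le\frac{p+1}{2p},$$

and (6) gives $g\ge(p-1)/(4p)$.

*The bound for large primes.* Suppose $g\le1$ and $\mu\ge K_0p^{-1/4}$, where $K_0$ is a large absolute constant. In particular $p\ge K_0^4$. We derive a contradiction; together with (6), this proves the claim with $K=2K_0$. Implied constants below do not depend on $K_0$.

At most $4/\mu^2$ values of $t$ have $|G(tc)|<\mu/2$. Thus $|\phi|\ge\mu/2$ outside a set of density at most $4/(p\mu^2)$.

Write $\phi=|\phi|\theta$ with $|\theta|=1$, and put $\Theta(z)=\prod_i\theta(z_i)$. We have

$$|G(z)|\,|\Theta(z')-\Theta(z)|\le2|G(z')-G(z)|,\qquad \mathbb E_{z,t}|G(z+tc)-G(z)|^2=2gp^{1-k}.$$

Each coordinate of a uniform $z\in c^\perp$ is uniform. Separating the $z$ that have a coordinate in the exceptional set gives

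$$2\delta:=\mathbb E_{z,t}|\Theta(z+tc)-\Theta(z)|^2\le\frac{16k}{p\mu^2}+8(2/\mu)^{2k}p^{1-k}=O(p^{-1/2}).$$

Put $\theta_t(x)=\theta(x+t)\overline{\theta(x)}$. With normalized Fourier coefficients,

$$\mathbb E_z\,\Theta(z+tc)\overline{\Theta(z)}=\sum_\xi\prod_i\widehat{\theta_{tc_i}}(c_i\xi).$$

Apply Cauchy–Schwarz and Parseval to the second and third factors. The modulus is then at most $\max_\xi|\widehat{\theta_{tc_1}}(\xi)|$. So the unit vector $\vartheta=\theta/\sqrt p$ satisfies

$$\mathbb E_t\max_\xi|\langle\vartheta|W_{(\xi,t)}|\vartheta\rangle|\ge1-\delta.$$

The next step is the usual argument for near-extremal Gowers norms; compare [13]. The function

$$\Delta(u)=\min_{|\kappa|=1}\|W_u\vartheta-\kappa\vartheta\|=\big(2-2|\langle\vartheta|W_u|\vartheta\rangle|\big)^{1/2}$$

is even and subadditive. For at least two thirds of all $t$, some label $(\xi,t)$ has $\Delta\le\sqrt{6\delta}$. Every $t$ is a sum of two such values, so some $u_t=(\xi_t,t)$ has $\Delta(u_t)\le2\sqrt{6\delta}$.

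Since $|\theta|$ is constant, $\Delta(\xi,0)=\sqrt2$ for $\xi\ne0$. For large $p$ this forces $u_t+u_{t'}=u_{t+t'}$, so the $u_t$ form a line. In the eigenbasis of that line,

$$\max_v|\langle v|\vartheta\rangle|^2\ge\sum_v|\langle v|\vartheta\rangle|^4=\mathbb E_t|\langle\vartheta|W_{u_t}|\vartheta\rangle|^2=1-O(\delta).$$

Thus some stabilizer vector $v$ has $\|v-\vartheta\|=O(p^{-1/4})$. Since $\mathbb E|\phi|\ge\mu/4$ and $\|\phi\|\le\sqrt p$,

$$1\ge|\langle v|\phi\rangle|\ge\sqrt p\,\big(\mu/4-O(p^{-1/4})\big)\ge p^{1/4}\big(K_0/4-O(1)\big).$$

This is false for large $K_0$. □

*Proof of Theorems 1.1(a) and 1.2(a).* Apply the proposition to a shortest null vector, and to $(w,-w)$ with $w$ isotropic of weight and length $b_p$. □

## 4 Random null codes and joint escape

We use two standard facts about subspaces of a vector space over $\mathbb F_p$ [14]. The Möbius function of an interval of length $d$ is $\mu_d=(-1)^dp^{\binom d2}$. The Gaussian binomial coefficients satisfy

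$$\sum_{d=0}^m\binom md_p\,p^{\binom d2}y^d=\prod_{i=0}^{m-1}(1+p^iy).\tag{7}$$

*Proof of Theorem 1.3(a).* Choose $k\in\{2j+6,2j+7\}$ prime to $p$, and put $\beta=k/2-j$. By (3), $Q$ is nondegenerate on $E=\ker\ell$.

If $C<E$ is null of dimension $i<j$, then $(C^\perp\cap E)/C$ is a nondegenerate quadratic space of dimension $k-1-2i$. By Witt's theorem its type depends only on $i$. A nondegenerate quadratic form in $t\ge2$ variables has at least $p^{t-1}-p^{t/2}$ nonzero zeros [15]. Hence the number $\nu_i$ of vectors that extend $C$ to a larger null code depends only on $i$, and

$$\nu_i\ge p^{k-2-i}(1-p^{1/2-\beta}).\tag{8}$$

The sampler chooses a uniformly random $k\times j$ matrix $B$ whose columns $c^{(1)},\dots,c^{(j)}$ are a basis of a null code. It measures the $j$ commuting labels $Y_{c^{(l)}}$. Let $\Pi_B$ be its escape projector.

*The projected vacuum.* On $|0\rangle^{\otimes k}$ every outcome has the form $(y_l,0)$. Let $L_0<\mathbb F_p^n$ be spanned by the first $j$ unit vectors. The outcome escapes exactly when no nonzero vector of $L_0$ is orthogonal to all $y_l$. For $L\le L_0$, the event that $L$ is orthogonal to all $y_l$ has projector

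$$\mathbb E_{h_1,\dots,h_j\in L}\prod_lR_{c^{(l)}}(0,h_l).$$

Möbius inversion therefore gives

$$\Pi_B|0\rangle=\sum_{L\le L_0}\mu_{\dim L}\,|L|^{-j}\sum_{\mathbf h\in L^j}|B\mathbf h\rangle.$$

Put $\alpha_m=\prod_{i=1}^m(1-p^{-i})$, so that $\alpha_m>1/4$. By (7), a matrix $\mathbf h$ of rank $d$ has total coefficient

$$\sum_{i=0}^{j-d}\binom{j-d}i_p\,\mu_{d+i}\,p^{-j(d+i)}=\mu_d\,p^{-jd}\alpha_{j-d}.$$

Exactly $p^{jd}\alpha_j/\alpha_{j-d}$ matrices have a given row space of dimension $d$. Thus

$$\Pi_B|0\rangle=\alpha_j\sum_{L\le L_0}\mu_{\dim L}\ \mathbb E_{\mathbf h:\ \operatorname{row}(\mathbf h)=L}\,|B\mathbf h\rangle,\qquad\|\Pi_B|0\rangle\|^2=\alpha_j.\tag{9}$$

*Averaging over the code.* The law of $B$ is invariant under changes of basis, and the extension counts $\nu_i$ are constant. So if $\mathbf h$ has row space $L$ of dimension $d$, then $B\mathbf h$ is uniform among the $\nu_0\cdots\nu_{d-1}$ matrices with row space $L$ and null column space.

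Let $\Sigma(L)$ be the sum of $\prod_i\psi(x_i)$ over these matrices. Lemmas 2.2(a) and 3.1 give

$$\Big|\sum_{L'\le L}\Sigma(L')\Big|=\Big|\mathbb E_f\Big(\sum_{x\in L}f(x)\psi(x)\Big)^k\Big|\le p^{dk/2}.$$

A second Möbius inversion and (7) yield $|\Sigma(L)|\le\prod_{i<d}(p^{k/2}+p^i)$.

Now pair (9) with $\psi^{\otimes k}$, average over $B$ and divide by $\alpha_j$. The term $L=0$ equals one. By (8), the subspaces of dimension $d$ contribute at most

$$\binom jd_pp^{\binom d2}\prod_{i<d}\frac{p^{k/2}+p^i}{\nu_i}\le\prod_{i<d}\frac{p^{j-i}}{p-1}\cdot\frac{p^{k/2}+p^i}{\nu_i}\le q^d$$

in modulus, where

$$q=\frac{p^{2-\beta}(1+p^{-1-\beta})}{(p-1)(1-p^{1/2-\beta})}.$$

For $p=2$ we have $\beta=7/2$ and $q<0.422$. For odd $p$ we have $\beta\ge3$ and $q<0.19$. In both cases $\sum_{d\ge1}q^d\le3/4$, so

$$\big|\mathbb E_B\langle0|\Pi_B|\psi^{\otimes k}\rangle\big|\ge\alpha_j/4.$$

Cauchy–Schwarz and (9) give $\mathbb E_B\|\Pi_B\psi^{\otimes k}\|^2\ge\alpha_j/16>1/64$. The theorem follows from (5). □

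## 5 Noisy phase states and a counting bound

Fix $0<\lambda<1$. Independently for each $x$, let $\eta(x)=1$ with probability $\sqrt\lambda$, and otherwise let $\eta(x)$ be uniform on the unit circle. The hard input is the pure state

$$|\Psi\rangle=D^{-1/2}\sum_xf(x)\eta(x)|x\rangle.\tag{10}$$

**Lemma 5.1 (The planted state is the maximizer).** *As $n\to\infty$, with probability $1-o(1)$ the state $s_f$ is the unique maximizer for $\Psi$, and $F=\lambda+o(1)$.*

*Proof.* Fix $f$ and a stabilizer state $s$. The difference $\langle s|\Psi\rangle-\sqrt\lambda\langle s|s_f\rangle$ is a sum of independent centered terms bounded by $2|s(x)|D^{-1/2}$. By Hoeffding's inequality, its modulus exceeds $D^{-1/4}$ with probability at most $4e^{-\sqrt D/16}$. Take a union bound over the $p^{O(n^2)}$ stabilizer states, and use $|\langle s|s_f\rangle|\le p^{-1/2}$ for $s\ne s_f$. □

Fix $U$, $U_2$, $H$ and $\sim$ as in Lemma 2.2. Let the rows of $\mathbf h$ be a basis of $U_2$. For an $m$-tuple $\mathbf z$ put

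$$C(\mathbf z)=\{c\in\mathbb F_p^m:c^{\mathsf T}\mathbf z\in U_2\}=(\mathbf zH)^\perp.$$

If the points of $\mathbf z$ are linearly independent, then $\dim C(\mathbf z)\le j$. Call such a tuple *active* if $C(\mathbf z)$ is a null code of dimension $j$.

**Lemma 5.2 (Sizes of equivalence classes).** *Let $\mathbf z$ be an independent $m$-tuple. Every $\mathbf z'\sim\mathbf z$ has the form*

$$\mathbf z'=B_1\mathbf z+B_2\mathbf h+\sum_{l=1}^dc^{(l)}y_l^{\mathsf T},\qquad c^{(l)}\in C(\mathbf z'),\quad y_l\in\mathbb F_p^n,\tag{11}$$

*for some matrices $B_1,B_2$. Here $d\le j$, and $d<j$ unless $\mathbf z$ is active. The number of such $\mathbf z'$ is therefore at most $p^{m^2+2mj}D^j$ if $\mathbf z$ is active, and at most $p^{m^2+2mj}D^{j-1}$ otherwise.*

*Proof.* Let $\mathcal R=\{(\mathbf z\xi,\mathbf z'\xi):\xi\in H\}$. Each $(c,c')\in\mathcal R$ has $\ell(c)=\ell(c')$ and $Q(c)=Q(c')$. By (3), $\mathcal R$ is self-orthogonal for the difference of the two dot products. Hence $\dim\mathcal R\le m$.

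Let $c^{(1)},\dots,c^{(d)}$ be a basis of $C'=\{c':(0,c')\in\mathcal R\}$. Self-orthogonality gives $C'\subset C(\mathbf z')$. Choose $B_1$ with $(c,B_1c)\in\mathcal R$ for all $c\in\mathbf zH$. Then $\mathbf z'-B_1\mathbf z$ maps $H$ into $C'$, so it agrees on $H$ with some $\sum_lc^{(l)}y_l^{\mathsf T}$. The remainder vanishes on $H$ and thus has the form $B_2\mathbf h$.

Finally,

$$d=\dim\mathcal R-\dim\mathbf zH\le\dim C(\mathbf z)\le j.$$

If $d=j$, then $\dim C(\mathbf z)=j$ and $\mathcal R=\mathcal R^\perp\supset C(\mathbf z)\times\{0\}$. So $C(\mathbf z)$ is null. Counting the choices in (11) gives the stated bounds. □

## 6 The converse for collective and block measurements

The next estimate rests on a uniqueness property. An independent tuple represents $U_2$ in at most one way, so all of its active subtuples contain one fixed support. This avoids a factor $\binom kr$ for the choice of copies.

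**Proposition 6.1 (Average success on noisy phase states).** *Fix $p,k,j,\lambda$ and an integer $m_0\ge0$. Assume one of the following.*

*(i) The sampler is arbitrary, and every $j$-dimensional null code has support of size at least $r$.*

*(ii) The sampler is a $b$-block sampler with $b<r_p^*$, and $j=1$ and $r=2b_p$.*

*On the random input (10), the labels span a $j$-dimensional subspace of $S_f$ with probability at most*

$$\Pr[\operatorname{Bin}(k,\lambda)>m_0]+p^{\binom j2}\lambda^r\sum_{m=r}^{m_0}p^{m^2+2mj}(k\lambda)^{m-r}+O(D^{-1/2}).\tag{12}$$

*Implied constants depend only on the fixed parameters.*

*Proof.* Let $E_U$ be the effect for the event that the labels span the $j$-dimensional space $U$. Only subspaces of some $S_f$ matter.

*Step 1: averaging and truncation.* Project $\Psi^{\otimes k}$ onto the linearly independent tuples. This removes a vector of squared norm at most $p^k/D$, so it changes every probability by $O(D^{-1/2})$. From now on all tuples are independent.

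Let $d=d(\mathbf x,\mathbf x')$ be the number of points of $\mathbf x$ that are absent from $\mathbf x'$. After averaging over $\eta$, the input has matrix entries

$$D^{-k}\lambda^{d}f(\mathbf x)\overline{f(\mathbf x')}.$$

The binomial theorem gives

$$\lambda^d=\sum_{m=0}^k\lambda^m(1-\lambda)^{k-m}\binom{k-d}{k-m}.$$

Each kernel $\binom{k-d}{k-m}$ counts common $(k-m)$-subsets, so it is a Gram matrix. The terms with $m>m_0$ thus form a positive operator of trace at most $\Pr[\operatorname{Bin}(k,\lambda)>m_0]$. This accounts for the first term of (12).

The remaining kernel lies between $0$ and $\lambda^d\mathbf 1[d\le m_0]$. By (4), its contribution to the success probability is $\sum_U\operatorname{Tr}(E_U\Omega_U)$, where $\Omega_U$ is Hermitian and

$$|\Omega_U(\mathbf x,\mathbf x')|\le p^{\binom j2}D^{-j-k}\lambda^d\,\mathbf 1[d\le m_0]\,\mathbf 1[\mathbf x\sim\mathbf x'].\tag{13}$$

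Call $\mathbf x$ *short* if it is active and $C(\mathbf x)$ has support of size less than $r$. Write $\Omega_U=\Omega_U'+\Omega_U''$, where $\Omega_U''$ keeps the entries in which either tuple is short. In case (i), $\Omega_U''=0$.

*Step 2: tuples that are not short.* The entries of $\Omega_U'$ do not change when either tuple is reordered. All the $\Omega_U'$ are therefore supported on one subspace of dimension at most $D^k/k!$. Hence

$$\sum_U\operatorname{Tr}(E_U\Omega_U')\le\frac{D^k}{k!}\max_U\|\Omega_U'\|.$$

We bound the norm by the largest absolute row sum.

Fix a tuple $\mathbf x$ that is not short. Up to its $k!$ orderings, a tuple $\mathbf x'\sim\mathbf x$ at distance $m$ is obtained by replacing an $m$-point subtuple $\mathbf z$ with some $\mathbf z'\sim\mathbf z$.

If $\mathbf z$ is active, then $C(\mathbf z)$, padded with zeros, is a $j$-dimensional subspace of $C(\mathbf x)$. The two spaces are then equal. So $\mathbf x$ is active, and $\mathbf z$ contains the support of $C(\mathbf x)$, which has size at least $r$. Thus there are no active subtuples for $m<r$, and at most $k^{m-r}$ for $m\ge r$.

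By Lemma 5.2 and (13), the row sum is at most

$$k!\,D^{-k}\Big(p^{\binom j2}\sum_{m=r}^{m_0}p^{m^2+2mj}k^{m-r}\lambda^m+O(D^{-1})\Big).$$

This gives the second term of (12) and completes case (i).

*Step 3: short tuples in case (ii).* Each transcript of a block sampler has a tensor-product effect. So each $E_U$ is a nonnegative combination of projectors onto unit vectors $\varphi$, each of which is a product across some partition into blocks of size at most $b$. The total weight over all $U$ is at most $D^k$. It suffices to prove

$$|\langle\varphi|\Omega_U''|\varphi\rangle|=O(D^{-k-1/2}).\tag{14}$$

Let $h$ span $U_2$. Every short tuple lies in a set $\mathcal X_c=\{\mathbf x:c^{\mathsf T}\mathbf x=h^{\mathsf T}\}$, where $c$ is one of $O(1)$ nonzero null vectors of weight less than $r$. Fix such a $c$. Since $c\cdot c=0$, the set $\mathcal X_c$ is partitioned into fibres $\{\mathbf x+cy^{\mathsf T}:y\in\mathbb F_p^n\}$. In this paragraph and the next, the fibres may include dependent tuples.

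By Lemma 2.1, some block of $c$ is not isotropic. Cut between that block and the rest. Then $c=(c',c'')$ and $\varphi=\varphi'\otimes\varphi''$, with $\sigma=c'\cdot c'=-c''\cdot c''\ne0$. A fibre $\mathcal L$ projects bijectively onto cosets $\mathcal L'$ and $\mathcal L''$ on the two sides. Cauchy–Schwarz gives

$$\Big(\sum_{\mathcal L}|\varphi|\Big)^2\le\Big(\sum_{\mathcal L'}|\varphi'|^2\Big)\Big(\sum_{\mathcal L''}|\varphi''|^2\Big).$$

Shifting the two sides by $y'$ and $y''$ changes $c^{\mathsf T}\mathbf x$ by $\sigma(y'-y'')^{\mathsf T}$. Within $\mathcal X_c$, the pair $(\mathcal L',\mathcal L'')$ therefore determines $\mathcal L$. It follows that

$$\sum_{\mathcal L\subset\mathcal X_c}\Big(\sum_{\mathcal L}|\varphi|\Big)^2\le1.\tag{15}$$

Let $\Gamma$ range over the $\sim$-classes of independent $k$-tuples. Lemma 5.2 gives $|\Gamma|=O(D)$. Each $\mathbf x'\in\Gamma\cap\mathcal X_c$ has $C(\mathbf x')=\mathbb F_pc$, so (11) shows that $\Gamma\cap\mathcal X_c$ meets only $O(1)$ fibres. With (15), these facts give

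$$\sum_\Gamma\Big(\sum_{\Gamma\cap\mathcal X_c}|\varphi|\Big)^2=O(1),\qquad\sum_\Gamma\Big(\sum_\Gamma|\varphi|\Big)^2=O(D).$$

By (13) and Cauchy–Schwarz,

$$|\langle\varphi|\Omega_U''|\varphi\rangle|\le2D^{-k-1}\sum_c\sum_\Gamma\Big(\sum_{\Gamma\cap\mathcal X_c}|\varphi|\Big)\Big(\sum_\Gamma|\varphi|\Big)=O(D^{-k-1/2}).$$

This is (14). □

*Proof of parts (b) of Theorems 1.1–1.3.* Apply Proposition 6.1 with $r=r_p^*$, $r=2b_p$ and $r=2j$, respectively, and take $\tau<\lambda<1$.

By Lemma 5.1, every sampler has a pure input with $F\ge\tau$ and maximizing Lagrangian $S_f$ on which the probability in the proposition is at most (12) plus $o(1)$. Let $n\to\infty$ and then $\lambda\downarrow\tau$. For every $m_0$ we obtain

$$\mathcal E_j(\tau,k)\le\Pr[\operatorname{Bin}(k,\tau)>m_0]+p^{\binom j2}\tau^r\sum_{m=r}^{m_0}p^{m^2+2mj}(k\tau)^{m-r},\tag{16}$$

where the supremum in $\mathcal E_j$ is over $b$-block samplers for Theorem 1.2.

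If $k\tau\le\tau^\varepsilon$, choose $m_0=\lceil r/\varepsilon\rceil$. The binomial tail is at most $(k\tau)^{m_0}\le\tau^r$, and the sum is bounded in terms of $p$, $j$ and $\varepsilon$. This proves (2), its block version and Theorem 1.3(b).

If $k<r$, choosing $m_0=k$ makes (16) zero.

If $j=1$ and $k=r$, choosing $m_0=r-1$ bounds the limiting probability of $Y\in S_f\setminus\{0\}$ by $\tau^r$. A nonzero label avoids a uniformly random hyperplane of $S_f$ with probability $(1-1/p)/(1-1/D)$. Some hyperplane therefore gives the bound $(1-1/p)\tau^r$ in the limit. □

## 7 Scope, attribution and verification

The analysis of the learner in [1] needs only independent draws from a sampler with escape at least $F^r/6$. For odd $p$, the sampler of Theorem 1.1 can thus be substituted, and the guaranteed success per stage becomes $\tau^{r_p^*+1}/16$. This is an improvement unless $p\equiv5\pmod{12}$. No replacement sampler on at most $\tau^{-1+\varepsilon}$ copies lowers the escape exponent further.

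The converse concerns samplers whose copy count does not grow with $n$. It is not a lower bound for arbitrary learners. Its constant depends on $p$, and we do not determine $\mathcal E_1(\tau,k)$ for $k$ of order $1/\tau$ or larger. For $j\ge2$, the optimal exponent is located only between $2j$ and $2j+7$.

The measurements belong to the weighted Weyl family of [6, 7]. Null codes and self-orthogonal relations such as $\mathcal R$ come from the description of the Clifford commutant in [3]. The use of mutually unbiased bases follows [1]. Fourier analysis of quadratic phase states appears in [10], and restricting random phase states to distinct tuples is standard in work on pseudorandom states [16]. The contributions here are the escape inequalities for null vectors and random null codes, and the converse that holds uniformly up to $\tau^{-1+\varepsilon}$ copies. No proof relies on computer calculation.
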